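# A short proof of the spectral bias of two-layer linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the main theorem of Varre, Vladarean, Pillaud-Vivien and Flammarion (2023). The theorem concerns gradient flow on a two-layer linear network started from an orthogonal hidden layer and a zero output layer. It states that the weights converge, that their product is the minimum-norm interpolator, and that they minimize a log-determinant potential among all interpolating networks. We deduce all three claims from one matrix identity, which follows from the conservation of imbalance by counting dimensions. The variational characterization then amounts to completing a square. No auxiliary matrix differential equation is needed, and the argument yields global optimality directly.

## 1 Introduction

An overparametrized network can fit its training data in many ways, and the training algorithm decides which fit is returned. Most descriptions of this *implicit bias* concern the function that is learned. They say little about the hidden layer, since very different weights can implement the same function.

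Varre et al. [2023, Theorem 3.1] gave a description of the weights themselves. For a two-layer linear network with an orthogonal initialization of scale $\gamma$, gradient flow selects an interpolator that minimizes

$$\Phi_\gamma(W_1,W_2):=\tfrac12\|W_1\|_F^2+\tfrac12\|W_2\|_F^2-\gamma\log\det(W_1W_1^\top).$$

This explains why the hidden layer is nearly of low rank when $\gamma$ is small and there are few outputs. Their argument follows the trajectory. It projects the flow, derives a Riccati equation for a quotient of the two layers, and invokes uniqueness for differential equations three times before checking the Karush–Kuhn–Tucker (KKT) conditions.

We show that elementary linear algebra at a fixed time can replace this analysis.

(i) In Lemma 3.1, we extract from the conserved quantities the identity $I=\alpha\alpha^\top+2\gamma(W_1W_1^\top)^{-1}$, where $W_2=W_1^\top\alpha$ and the columns of $\alpha$ lie in the span of the inputs.

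(ii) In Section 3.3, we deduce the whole theorem from this lemma. That section contains the complete proof and relies on no cited result.

(iii) In Corollary 3.1 and Theorem 3.2, we obtain as by-products the set of all minimizers, as well as the singular value formulas and mirror flows of Varre et al. [2023].

### 1.1 Related Work

One line of work concerns convergence and the limiting predictor. The conservation of the imbalance $W_1^\top W_1-W_2W_2^\top$ is standard [Arora et al., 2018, Du et al., 2018]. Min et al. [2021] use it to prove exponential decay of the loss. They also note that the part of $W_1$ orthogonal to the inputs never moves, and they find an invariant set on which the flow selects the minimum-norm predictor. Zhang and Peyré [2026] prove convergence of the weights for a class of initializations that includes the present one. The first two claims of the theorem are therefore also accessible from these works, but the third is not. Our step from a lower bound on $W_1W_1^\top$ to convergence is the classical argument of Łojasiewicz [1963] and Polyak [1963].

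A second line concerns the structure of the weights. The potential $\Phi_\gamma$, the matrix $\alpha$ and the identity in (i) are due to Varre et al. [2023], whose argument for the third claim is the only earlier one we know. Quadratic equations for the Gram matrices under isotropic imbalance also appear in Tarmoun et al. [2021] and Kunin et al. [2024]. Range inclusions implied by a semidefinite imbalance are used by Al Mamun et al. [2026] to study training rates. Lindsey and Menon [2025] use the Kempf–Ness theorem to show that balanced factorizations of an invertible matrix have least norm, which corresponds to $\gamma=0$ with the product fixed. Our last step is a dual certificate of the kind familiar from nuclear norm minimization [Recht et al., 2010], and its remainder contains Stein's loss [James and Stein, 1961]. Our contribution is the algebraic proof of Lemma 3.1 and the decomposition (3.5) of the potential.

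## 2 Preliminaries and problem setup

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\operatorname{ran}M$ for the column space of $M$. Dots denote time derivatives. Applying $\operatorname{ran}CC^\top=\operatorname{ran}C$ to $C=[M\ \ N]$ gives

$$\operatorname{ran}(MM^\top+NN^\top)=\operatorname{ran}M+\operatorname{ran}N. \tag{2.1}$$

**Data and interpolators.** The inputs and outputs are the rows of $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times k}$. As in Varre et al. [2023], we assume that $X\beta=Y$ has a solution, that is, $\operatorname{ran}Y\subseteq\operatorname{ran}X$. There is no other condition on $n$, $d$, $k$ or the rank of $X$.

**Network and loss.** The parameters are $\theta=(W_1,W_2)\in\mathbb R^{d\times l}\times\mathbb R^{l\times k}$. The predictor, the Gram matrix of the hidden layer and the loss are

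$$\beta:=W_1W_2,\qquad G:=W_1W_1^\top,\qquad \mathcal L:=\tfrac12\|Y-X\beta\|^2 .$$

We set $\Phi_\gamma=+\infty$ when $G$ is singular.

**Gradient flow.** With $R:=X^\top(Y-X\beta)$, the equation $\dot\theta=-\nabla_\theta\mathcal L$ reads

$$\dot W_1=RW_2^\top,\qquad \dot W_2=W_1^\top R. \tag{2.2}$$

The right-hand side is polynomial, so there is a unique maximal solution. It is defined for all $t\ge0$ if it stays bounded.

**Initialization.** For $\gamma>0$ and $P\in\mathbb R^{d\times l}$ with $PP^\top=I_d$, we take

$$W_1(0)=\sqrt{2\gamma}\,P,\qquad W_2(0)=0. \tag{2.3}$$

Note that $P^\top P$ is the orthogonal projection onto the $d$-dimensional space $\operatorname{ran}P^\top$.

## 3 Main result: implicit bias from one identity

### 3.1 Implicit bias on the parameters

**Theorem 3.1** (Varre et al., 2023). *For every $\gamma>0$, the solution of (2.2)–(2.3) exists for all $t\ge 0$ and has the following properties.*

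*(i) The pair $(W_1(t),W_2(t))$ has a limit $(W_1^\infty,W_2^\infty)$, and $XW_1^\infty W_2^\infty=Y$.*

*(ii) The limiting predictor is the interpolator of least norm:*

$$W_1^\infty W_2^\infty=\beta_*:=\operatorname*{argmin}_{X\beta=Y}\|\beta\|.$$

*(iii) The limit minimizes the potential over all interpolating pairs $(U,V)\in\mathbb R^{d\times l}\times\mathbb R^{l\times k}$:*

$$(W_1^\infty,W_2^\infty)\in\operatorname*{argmin}_{XUV=Y}\ \tfrac12\|U\|^2+\tfrac12\|V\|^2-\gamma\log\det(UU^\top). \tag{3.1}$$

**Comparison with earlier proofs.** The table lists the steps of the original proof and their replacements.

| Step | Varre et al. [2023] | Section 3.3 |
|---|---|---|
| Width $l>d$ | Projected flow and ODE uniqueness (Lemma 3.1) | A dimension count |
| Identity linking $\alpha$ and $G$ | Riccati equation, ODEs for $G$ and $(I-\alpha\alpha^\top)^{-1}$, ODE uniqueness (Lemma C.2) | Multiplying the conservation law on both sides |
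| $\alpha,\beta$ in the span of the inputs | ODE uniqueness and the Woodbury identity (Lemmas C.3, C.6) | A null vector of $G-2\gamma I\succeq0$ |
| Convergence | ODE for $R$ and a trace inequality (Lemma C.6) | A scalar inequality |
| Optimality | KKT conditions (Lemma C.4, Proposition C.5) | Completing a square |

Quoting Zhang and Peyré [2026] for (i) and Min et al. [2021] for (ii) would leave most of the middle column in place, because (iii) needs the properties of $\alpha$. Here one lemma serves all three claims.

The shorter argument also settles two points in the original one. First, problem (3.1) is not convex, so the KKT conditions alone do not establish a global minimum. We compare the limit with every feasible pair. Second, Lemma C.6 uses $\operatorname{tr}(ABC)\ge\lambda_{\min}(A)\lambda_{\min}(B)\operatorname{tr}C$ for positive semidefinite matrices, which can fail. For the matrices $zz^\top$ with $z=(1,0),(1,1),(1,-2)$, the trace of the product is $-1$. We do not need this inequality.

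**The minimizers and their singular values.** The same proof shows how much (3.1) determines.

**Corollary 3.1.** *The minimizers in (3.1) are exactly the pairs $(W_1^\infty O,\,O^\top W_2^\infty)$ with $O\in\mathbb R^{l\times l}$ orthogonal. With the convention $\sigma_i(\beta_*)=0$ for $i>k$,*

$$\sigma_i(W_1^\infty)^2=\gamma+\sqrt{\gamma^2+\sigma_i(\beta_*)^2},\qquad 1\le i\le d.$$

The second statement is Corollary 3.1 of Varre et al. [2023].

### 3.2 Consequences for the dynamics

The mirror flows of Varre et al. [2023, Theorem 3.2] also follow without the Riccati equation. They play no role in the proof of Theorem 3.1.

**Theorem 3.2** (Varre et al., 2023). *Consider the solution of (2.2)–(2.3).*

*(a) Along any differentiable singular value decomposition $\beta=\sum_i\sigma_iu_iv_i^\top$,*

$$\frac{d}{dt}\nabla\Psi_\gamma(\sigma)=-\nabla_\sigma\mathcal L,\qquad \Psi_\gamma(\sigma):=\frac12\sum_i\Big(\sigma_i\sinh^{-1}(\sigma_i/\gamma)-\sqrt{\sigma_i^2+\gamma^2}\Big).$$

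*(b) If $k=1$ and $g:=\gamma+\sqrt{\gamma^2+\|\beta\|^2}$, then*

$$\frac{d}{dt}\nabla\psi_\gamma(\beta)=-g^{1/2}\,\nabla_\beta\mathcal L,\qquad \psi_\gamma(\beta):=\tfrac23g^{3/2}-2\gamma g^{1/2}.$$

The original statement prints the factor $\frac12$ on the first term of $\Psi_\gamma$ only. The form above matches the equation derived in its proof.

### 3.3 Proof of the main theorem

**Lemma 3.1.** *At every time at which the solution exists, $G\succeq2\gamma I$, and the matrix $\alpha:=G^{-1}\beta$ satisfies*

$$W_2=W_1^\top\alpha,\qquad I=\alpha\alpha^\top+2\gamma G^{-1}. \tag{3.2}$$

*Moreover, the columns of $\alpha$ and $\beta$ lie in $\operatorname{ran}X^\top$.*

*Proof.* By (2.2), both $W_1^\top W_1$ and $W_2W_2^\top$ have derivative $W_2R^\top W_1+W_1^\top RW_2^\top$. Hence

$$W_1^\top W_1=W_2W_2^\top+2\gamma P^\top P. \tag{3.3}$$

By (2.1), $\operatorname{ran}W_1^\top=\operatorname{ran}W_2+\operatorname{ran}P^\top$. The left side has dimension at most $d=\dim\operatorname{ran}P^\top$, so

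$$\operatorname{ran}W_2\subseteq\operatorname{ran}W_1^\top=\operatorname{ran}P^\top .$$

Thus $G$ is invertible, $W_1P^\top P=W_1$, and $W_2=W_1^\top\alpha$ for some $\alpha$, which must satisfy $\beta=G\alpha$. Multiplying (3.3) by $G^{-1}W_1$ on the left and by its transpose on the right gives $I=\alpha\alpha^\top+2\gamma G^{-1}$. In particular, $G\succeq2\gamma I$.

Now let $v\in\ker X$. Since $v^\top R=0$, the vector $v^\top W_1$ is constant in time, so $v^\top(G-2\gamma I)v=0$. As $G-2\gamma I\succeq0$, this forces $Gv=2\gamma v$. Then (3.2) gives $\|\alpha^\top v\|^2=0$, and $\beta^\top v=\alpha^\top Gv=0$. The columns of $\alpha$ and $\beta$ therefore lie in $(\ker X)^\perp=\operatorname{ran}X^\top$. $\square$

*Proof of Theorem 3.1.* **(i)** Choose $s>0$ such that $\|X^\top z\|\ge s\|z\|$ for all $z\in\operatorname{ran}X$. Put $c:=s\sqrt{2\gamma}$ and $\rho:=\|Y-X\beta\|$. The columns of $Y-X\beta$ lie in $\operatorname{ran}X$, and $G\succeq2\gamma I$, so

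$$\|\dot\theta\|\ge\|W_1^\top R\|\ge\sqrt{2\gamma}\,\|R\|\ge c\rho .$$

If $\rho$ ever vanishes, the flow is at rest at an interpolator and (i) holds. Otherwise, $\rho\dot\rho=\dot{\mathcal L}=-\|\dot\theta\|^2$ gives

$$-\dot\rho\ \ge\ c\|\dot\theta\|\ \ge\ c^2\rho. \tag{3.4}$$

By the first inequality, the trajectory has length at most $\rho(0)/c$. It therefore exists for all time and converges. Since $\dot\rho\le-c^2\rho$, the limit interpolates.

The bound $G\succeq2\gamma I$ passes to the limit, and then so does the rest of Lemma 3.1, by continuity. From now on, $W_1,W_2,G,\alpha,\beta$ denote the limiting values.

**(ii)** If $X\beta'=Y$, the columns of $\beta'-\beta$ lie in $\ker X$. By Lemma 3.1,

$$\langle\beta,\beta'-\beta\rangle=0\qquad\text{and}\qquad\langle\alpha,\beta'-\beta\rangle=0 .$$

The first equality gives $\|\beta'\|^2=\|\beta\|^2+\|\beta'-\beta\|^2$, so $\beta=\beta_*$.

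**(iii)** Let $XUV=Y$. We may assume that $UU^\top$ is invertible, since otherwise $\Phi_\gamma(U,V)=+\infty$. The second equality above gives $\langle\alpha,UV\rangle=\langle\alpha,\beta\rangle$. Completing the square and using (3.2),

$$
\begin{aligned}
\|U\|^2+\|V\|^2&=\|V-U^\top\alpha\|^2+2\langle\alpha,UV\rangle+\operatorname{tr}\big((I-\alpha\alpha^\top)UU^\top\big)\\
&=\|V-U^\top\alpha\|^2+2\langle\alpha,\beta\rangle+2\gamma\operatorname{tr}(G^{-1}UU^\top).
\end{aligned}
$$

In terms of the eigenvalues $\lambda_1,\dots,\lambda_d>0$ of $G^{-1/2}UU^\top G^{-1/2}$, this yields

$$\Phi_\gamma(U,V)=\underbrace{\langle\alpha,\beta\rangle-\gamma\log\det G}_{\text{independent of }(U,V)}+\tfrac12\|V-U^\top\alpha\|^2+\gamma\sum_{i=1}^d(\lambda_i-\log\lambda_i). \tag{3.5}$$

The function $\lambda-\log\lambda$ has its unique minimum at $\lambda=1$. At $(U,V)=(W_1,W_2)$, every $\lambda_i$ equals $1$, and the square vanishes by (3.2). This pair is therefore a global minimizer. $\square$

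Corollary 3.1 and Theorem 3.2 are proved in Appendix A.

## 4 Further thoughts and perspectives

**Finite times and other losses.** Lemma 3.1 uses only one property of $R$, namely $\operatorname{ran}R\subseteq\operatorname{ran}X^\top$. This holds for any $C^2$ loss of the form $\ell(X\beta)$, for which $R=-X^\top\nabla\ell(X\beta)$. The proofs of (ii) and (iii) use only the lemma, so they apply at any time $t$ of existence, with $Y$ replaced by $X\beta(t)$. For every such loss,

$$(W_1(t),W_2(t))\in\operatorname*{argmin}_{XUV=X\beta(t)}\Phi_\gamma(U,V).$$

Throughout training, the network thus minimizes the potential among all networks with the same predictions on the training set. The square loss is needed only for convergence.

**Limitations.** The shape of the initialization remains essential to the argument. If $W_1(0)$ merely has full row rank and $W_2(0)=0$, the dimension count still gives $W_2=W_1^\top\alpha$. However, $I-\alpha\alpha^\top$ need no longer be a multiple of $G^{-1}$, and (3.5) is lost. Finite step sizes and label noise break the conservation law (3.3), and we make no claim about them.

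## References

S. M. A. Al Mamun, Z. R. Prapti, and M. R. Ameen. What layer imbalances guarantee in deep linear networks. arXiv:2612.47420, 2026.

S. Arora, N. Cohen, and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. In *ICML*, 2018.

S. S. Du, W. Hu, and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. In *NeurIPS*, 2018.

W. James and C. Stein. Estimation with quadratic loss. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, 1961.

D. Kunin, A. Raventós, C. Dominé, F. Chen, D. Klindt, A. Saxe, and S. Ganguli. Get rich quick: Exact solutions reveal how unbalanced initializations promote rapid feature learning. In *NeurIPS*, 2024.

K. Lindsey and G. Menon. Regularization implies balancedness in the deep linear network. arXiv:2511.01137, 2025.

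S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*. CNRS, 1963.

H. Min, S. Tarmoun, R. Vidal, and E. Mallada. On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. In *ICML*, 2021. Extended version: arXiv:2105.06351.

B. T. Polyak. Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, 3(4), 1963.

B. Recht, M. Fazel, and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, 52(3), 2010.

S. Tarmoun, G. França, B. D. Haeffele, and R. Vidal. Understanding the dynamics of gradient flow in overparameterized linear models. In *ICML*, 2021.

A. Varre, M.-L. Vladarean, L. Pillaud-Vivien, and N. Flammarion. On the spectral bias of two-layer linear networks. In *NeurIPS*, 2023.

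S. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## A Proofs of the by-products

Multiplying the second identity of (3.2) by $G$ on both sides gives $(G-\gamma I)^2=\gamma^2I+\beta\beta^\top$. Since $G-\gamma I\succ0$, at all times and in the limit we have

$$G=\gamma I+(\gamma^2I+\beta\beta^\top)^{1/2}. \tag{A.1}$$

*Proof of Corollary 3.1.* The singular values are read off from (A.1). By (3.5), a feasible pair is a minimizer if and only if $UU^\top=G$ and $V=U^\top\alpha$, with $G$ and $\alpha$ taken at the limit. The first condition says that the rows of $U$ and of $W_1^\infty$ have the same Gram matrix. Equivalently, $U=W_1^\infty O$ for an orthogonal $O$. The second condition then reads $V=O^\top W_2^\infty$. All such pairs are feasible. $\square$

*Proof of Theorem 3.2.* Let $H:=W_2^\top W_2$. Multiply (3.3) by $W_2^\top$ on the left and by $W_2$ on the right. Since $\operatorname{ran}W_2\subseteq\operatorname{ran}P^\top$, we get $\beta^\top\beta=H^2+2\gamma H$, so $H=(\gamma^2I+\beta^\top\beta)^{1/2}-\gamma I$. With (2.2) and (A.1),

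$$\dot\beta=GR+RH=(\gamma^2I+\beta\beta^\top)^{1/2}R+R\,(\gamma^2I+\beta^\top\beta)^{1/2}.$$

(a) Differentiate $\sigma_i=u_i^\top\beta v_i$ and use $u_i^\top\dot u_i=v_i^\top\dot v_i=0$. This gives

$$\dot\sigma_i=u_i^\top\dot\beta v_i=2\sqrt{\gamma^2+\sigma_i^2}\;u_i^\top Rv_i .$$

The claim follows because $u_i^\top Rv_i=-\partial_{\sigma_i}\mathcal L$ and $\partial_{\sigma_i}\Psi_\gamma=\frac12\sinh^{-1}(\sigma_i/\gamma)$.

(b) For $k=1$, we have $H=g-2\gamma$, and (A.1) reads $G=2\gamma I+\beta\beta^\top/g$. Hence $\dot\beta=gR+\beta\beta^\top R/g$ and $\dot g=\dot H=2\beta^\top R$. It follows that

$$\frac{d}{dt}\big(g^{-1/2}\beta\big)=g^{-1/2}\dot\beta-g^{-3/2}\beta\beta^\top R=g^{1/2}R=-g^{1/2}\,\nabla_\beta\mathcal L .$$

Finally, $\nabla g=\beta/(g-\gamma)$ gives $\nabla\psi_\gamma(\beta)=g^{-1/2}\beta$. $\square$
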